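# Optimal Decay Rates from Iterated Control Lyapunov Function Guided Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control Lyapunov function guided reinforcement learning (CLF-RL) builds its cost from a CLF and a penalty for violating the CLF decrease condition. The optimal value function was recently shown to be a CLF again, so it can supply the next cost. We determine what repeating this step achieves at a fixed discount factor $\delta$, assuming quadratic bounds and the existence of optimal policies. In discrete time, with the requested decay rate held fixed, the certified rate converges monotonically to the optimal exponential stabilization rate. This holds for every $\delta\in(0,1)$ and every penalty weight. After $n$ rounds the excess over any attainable contraction factor is $O(n^{-1/2})$, and this exponent is sharp. If each round instead requests the rate just certified, a threshold appears. Convergence is guaranteed for $\delta\le 1/2$, while for every $\delta>1/2$ there is a switched system on which sufficiently strong, round-dependent penalties stall the iteration. Without the penalty, we also obtain explicit bounds in continuous time and for inexact discrete time value functions. These two bounds need no initial CLF.

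## I. Introduction

Control Lyapunov functions (CLFs) have long been used to design controllers for legged robots [1], and they now also serve as rewards for reinforcement learning (RL). In CLF-RL [2], the learner pays for the value of a CLF $V$ and for any failure to decrease $V$ at a requested rate $\lambda$. Olkin, Compton and Ames [3] proved that the optimal policy of the nominal problem is exponentially stabilizing for every discount factor. Their certificate is the optimal value function, which is quadratically bounded and decays at the rate $\lambda$.

This guarantee is limited by the CLF that the designer supplies, which may be far slower than the system allows. However, the value function satisfies the very hypotheses that were placed on $V$. It can therefore replace $V$ in the cost, and training can be run again. Does the rate keep improving when this is repeated, and what is its limit?

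Most guarantees for discounted control rely on adjusting the discount. Stability holds under controllability and detectability conditions when the discounting is weak enough [4], [5], and discount annealing raises the discount factor between rounds [6]. A chosen decay rate can be enforced by weights that grow in time [7]; see [8] for nonlinear systems with time-dependent costs. Value functions have also been reused in rewards. Westenbroek et al. [9] use one as a candidate CLF for a single round of fine-tuning. Adamczyk et al. [10] repeatedly use one as a shaping potential, which preserves the optimal policy of the original problem. These works do not address the limiting rate of the iteration above.

Without the penalty, our iteration is a nonlinear inverse power method. Related convergence results are known for firmly nonexpansive maps [11]. Gaubert and Stott [12] prove an $O(n^{-1/2})$ bound for a damped power method, for monotone homogeneous maps in finite dimension that have a positive eigenvector. Here no eigenvector is assumed, and the penalized cost need not be monotone in $V$. We borrow three ideas from this literature. Our two-index estimate is a multiplicative form of those of Crandall–Liggett [13] and Kobayashi [14]. Its random walk interpretation follows [15], and Lemma 6 adapts an argument of Ishikawa [16].

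This paper shows that iterated CLF-RL approaches the optimal decay rate without changing the discount and without knowledge of that rate, provided that optimal policies exist. We first treat continuous time without a penalty, where the mechanism is simplest. We then prove the main result, convergence in discrete time for a fixed $\lambda$ and an arbitrary decrease penalty, with a sharp order in $n$. Next we show that raising $\lambda$ to the certified rate in every round can prevent convergence, and that this is possible exactly when $\delta>1/2$. Finally, we bound the effect of value function errors on the unpenalized iteration.

## II. Preliminaries

The state space $\mathcal X\subset\mathbb R^{n_x}$ contains the origin and at least one other point. Inequalities between functions hold pointwise on $\mathcal X$. The initial function $V_0$ is always *quadratically bounded*:
$$c_1\|x\|^2\le V_0(x)\le c_2\|x\|^2,\qquad c_1,c_2>0 .$$
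*Round $n$* uses $V_{n-1}$ in its cost and produces a value function $V_n$ and an optimal policy $\pi_n$. We set the state cost weight $\beta$ of [3] to one, since other values only rescale the value functions and penalties.

### A. Continuous Time

The dynamics are $\dot x=f(x)+g(x)u$ with $u\in\mathcal U(x)$. A trajectory is a locally absolutely continuous solution on $[0,\infty)$ that stays in $\mathcal X$.

A pair $(C,\omega)$ with $C\ge1$ and $\omega>0$ is *attainable* if every state has a trajectory with
$$V_0(x(t))\le Ce^{-\omega t}V_0(x(0))\qquad\forall t\ge0 .$$
The optimal rate $\alpha^*$ is the supremum of such $\omega$.

### B. Discrete Time

The dynamics are $x_{k+1}=F(x_k,u_k)$ with $F:\mathcal X\times\mathcal U\to\mathcal X$. A pair $(C,r)$ with $C\ge1$ and $r\in(0,1)$ is *attainable* if every state has a trajectory with
$$V_0(x_k)\le Cr^kV_0(x_0)\qquad\forall k\ge0 .$$
The optimal factor $r^*$ is the infimum of such $r$. By the quadratic bounds, $r^*$ and $\alpha^*$ do not depend on $V_0$. In particular, no controller makes $\|x_k\|^2$ decay uniformly with a factor below $r^*$.

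### C. Binomial Weights

For $m\ge n\ge0$, let
$$h_{m,n}=2^{-(m+n-1)}\sum_{j=n}^{m-1}\binom{m+n-1}{j},\qquad \kappa_n=h_{n+1,n}=4^{-n}\binom{2n}{n}.$$
Recall that $\kappa_n\le1/\sqrt{\pi n}$ for $n\ge1$. Given $C\ge1$ and $c>0$, put $D_{m,n}=C^{h_{m,n}}c^{m-n}$. Then $D_{n,n}=1$, and $D_{m,0}=Cc^m$ for $m\ge1$.

For $m>n\ge1$, Pascal's rule gives $2h_{m,n}=h_{m-1,n}+h_{m,n-1}$, and the definition gives $h_{m-1,n}\le h_{m,n-1}$. Hence
$$\frac{D_{m-1,n}}{D_{m,n}}=\frac{D_{m,n}}{D_{m,n-1}}\le\frac1c. \tag{1}$$

## III. Continuous Time Convergence

**Assumption 1.** $V_0$ is continuous, and some pair $(C,\omega)$ is attainable.

A continuous CLF that decays exponentially under some feedback satisfies this assumption, but $V_0$ need not be a CLF. Fix a discount rate $\gamma>0$ and define
$$V_{n+1}(x)=\inf\int_0^\infty e^{-\gamma t}V_n(x(t))\,dt ,$$
where the infimum is over trajectories from $x$.

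**Assumption 2.** For each $n\ge1$, $V_n$ is continuous, and a policy $\pi_n$ generates an optimal trajectory for round $n$ from every state.

Let $\alpha_n$ be the supremum of the real numbers $\omega$ such that $V_n(x(t))\le e^{-\omega t}V_n(x(0))$ along all trajectories of $\pi_n$.

**Theorem 1.** *Under Assumptions 1 and 2, the sequence $(\alpha_n)_{n\ge1}$ is nondecreasing. For every attainable $(C,\omega)$ and every $n\ge0$,*
$$\gamma+\alpha_{n+1}\ge(\gamma+\omega)\,C^{-\kappa_n}. \tag{2}$$
*Suppose also that each closed loop satisfies $\|\dot x\|\le L_n\|x\|$ for some $L_n$. Then each $V_n$ is quadratically bounded, $\alpha_n\uparrow\alpha^*$, and there are constants $M_n$ such that $\|x(t)\|\le M_ne^{-\alpha_nt/2}\|x(0)\|$ under $\pi_n$.*

The proof uses two lemmas. The first bounds the growth of the value functions over many rounds. The second converts this into a bound for a single round.

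**Lemma 1.** *If $(C,\omega)$ is attainable, then $V_m\le C(\gamma+\omega)^{-m}V_0$. If $V_{n+1}\le GV_n$ with $G>0$, then $\gamma+\alpha_{n+1}\ge1/G$.*

*Proof.* By induction and Tonelli's theorem, every trajectory satisfies
$$V_m(x(0))\le\int_0^\infty\frac{t^{m-1}}{(m-1)!}e^{-\gamma t}V_0(x(t))\,dt\qquad(m\ge1).$$
A trajectory supplied by attainability gives the first claim.

Along a trajectory of $\pi_{n+1}$, the principle of optimality gives
$$\phi(t):=e^{-\gamma t}V_{n+1}(x(t))=\int_t^\infty e^{-\gamma s}V_n(x(s))\,ds .$$
Thus $\dot\phi\le-\phi/G$, which proves the second claim. ∎

**Lemma 2.** *Let $m,n\ge1$ and $A,B>0$. If $V_{m-1}\le AV_n$ and $V_m\le BV_{n-1}$, then $V_m\le\sqrt{AB}\,V_n$.*

*Proof.* Put $D=\sqrt{AB}$ and follow $\pi_n$ from $x$. Let $T$ be the first time at which $V_m\le DV_n$, with $T=\infty$ if there is none. This is well defined by continuity.

Before $T$ we have $BV_{n-1}\ge V_m>DV_n$, and so $V_{m-1}\le AV_n\le DV_{n-1}$. Dynamic programming gives
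$$\begin{aligned}V_m(x)&\le\int_0^Te^{-\gamma t}V_{m-1}(x(t))\,dt+e^{-\gamma T}V_m(x(T))\\&\le D\Big(\int_0^Te^{-\gamma t}V_{n-1}(x(t))\,dt+e^{-\gamma T}V_n(x(T))\Big)=DV_n(x),\end{aligned}$$
where the terminal terms are omitted if $T=\infty$. ∎

*Proof of Theorem 1.* Take $c=1/(\gamma+\omega)$. We claim that $V_m\le D_{m,n}V_n$ for $m\ge n$. This is trivial for $m=n$ and follows from Lemma 1 for $n=0$. The other cases follow by induction on $m+n$, using Lemma 2 and (1). Taking $m=n+1$ and applying Lemma 1 gives (2).

In particular, $\gamma+\alpha_n>0$. Using $\pi_n$ in round $n+1$ gives $V_{n+1}\le V_n/(\gamma+\alpha_n)$, so $\alpha_{n+1}\ge\alpha_n$ by Lemma 1. Since $\kappa_n\to0$, (2) gives $\lim\alpha_n\ge\alpha^*$.

Under the additional hypothesis, $\|x(t)\|\ge e^{-L_nt}\|x(0)\|$. As in [3], a bound $V_{n-1}\ge k\|x\|^2$ then yields $V_n\ge k\|x\|^2/(\gamma+2L_n)$. Together with Lemma 1, this makes every $V_n$ quadratically bounded. The state bound follows, and it implies $\alpha_n\le\alpha^*$. ∎

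## IV. Discrete Time Convergence

We now include the decrease penalty. We first hold the requested rate fixed, then allow it to be tightened, and finally consider errors in the value functions.

### A. Nominal Formulation

**Assumption 3.** There are $\alpha\in(0,1]$ and a feedback $\pi_0$ with $V_0(F(x,\pi_0(x)))\le(1-\alpha)V_0(x)$ on $\mathcal X$.

The *certified factor* $\theta_n$ is the least number such that
$$V_n(F(x,\pi_n(x)))\le\theta_nV_n(x)\qquad\forall x\in\mathcal X .$$
Given $V_n$, choose a *target* $\tau_n=1-\lambda_n\in[\theta_n,1)$. This corresponds to the requirement $0<\lambda\le\alpha$ in [3].

A *penalty* is any function $p_n:\mathcal X\times\mathcal U\to[0,\infty]$ that vanishes whenever $V_n(F(x,u))\le\tau_nV_n(x)$. The nominal CLF-RL cost uses the hinge
$$p_n(x,u)=\rho_n\,[V_n(F(x,u))-\tau_nV_n(x)]_+,\qquad\rho_n\ge0. \tag{3}$$
The clipped hinge used in practice is also a penalty. So is the hard constraint, which assigns infinite cost to every violation.

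For a fixed $\delta\in(0,1)$, define
$$V_{n+1}(x_0)=\inf_{(u_k)}\sum_{k=0}^\infty\delta^k\big(V_n(x_k)+p_n(x_k,u_k)\big).$$

**Assumption 4.** Each round admits an optimal policy.

This holds whenever $\mathcal U$ is finite. The Bellman equation reads
$$V_{n+1}(x)=V_n(x)+\min_u\{p_n(x,u)+\delta V_{n+1}(F(x,u))\}, \tag{4}$$
with the minimum attained at $\pi_{n+1}(x)$.

**Theorem 2.** *Suppose Assumptions 3 and 4 hold, and let the penalties be arbitrary. Assume either that $\lambda_n\equiv\lambda\in(0,\alpha]$, or that $\tau_n\ge\theta_n+\eta$ for all $n$ and some $\eta>0$. Then $\theta_n\downarrow r^*$. For every attainable $(C,r)$,*
$$\theta_n\le r+K/\sqrt n\qquad\forall n\ge1, \tag{5}$$
*where $K$ depends only on $\delta$, $C$, $r$, and $\lambda$ or $\eta$. Under $\pi_n$,*
$$\|x_k\|\le\sqrt{\frac{c_2}{c_1(1-\delta\theta_0)^n}}\;\theta_n^{k/2}\|x_0\|\qquad\forall k\ge0. \tag{6}$$

Thus the initial CLF, the discount factor and the penalty have no effect on the limiting rate. The overshoot bound in (6) does grow with $n$.

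We use four lemmas. The first is the argument of [3, Theorem 2], applied at the factor $\theta_n$.

**Lemma 3.** *For all $n\ge0$,*
$$V_n\le V_{n+1}\le V_n/(1-\delta\theta_n), \tag{7}$$
$$\delta V_{n+1}(F(x,\pi_{n+1}(x)))\le V_{n+1}(x)-V_n(x). \tag{8}$$
*If $V_{n+1}\le GV_n$, then $1-\delta\theta_{n+1}\ge1/G$. Moreover, $r^*\le\theta_{n+1}\le\theta_n$, and (6) holds.*

*Proof.* The policy $\pi_n$ pays no penalty in round $n+1$, so its cost is at most $\sum_k(\delta\theta_n)^kV_n$. The lower bound in (7) and the inequality (8) follow from (4).

If $V_{n+1}\le GV_n$, the right side of (8) is at most $(1-1/G)V_{n+1}(x)$. This proves the implication, and (7) then gives $\theta_{n+1}\le\theta_n$. In particular, a fixed target remains admissible in every round.

Finally, $V_0\le V_n\le(1-\delta\theta_0)^{-n}V_0$. This gives (6), and hence $r^*\le\theta_n$. ∎

The next lemma replaces monotonicity. An upper bound on $V_{m+1}$ can fail only at states where $V_m$ is already large, and at such states the penalty is small.

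**Lemma 4.** *Let $W$ be quadratically bounded, and let $a>0$, $s\ge0$, $a+s\le1$. Suppose that $V_m\le aW$, and that at every $x$ with $V_{m+1}(x)>W(x)$ some input satisfies*
$$\delta W(F(x,u))\le sW(x).$$
*Put $\sigma=\delta\theta_m$. Then $V_{m+1}\le W$ under any one of the following conditions:*

*(i) $a\le1-\sigma$;*

*(ii) $as\le\delta\tau_m(1-\sigma)$;*

*(iii) $p_m$ is the hinge (3) and $\rho_m(2\sigma-1)\le\delta$.*

*Proof.* Case (i) follows from (7). In the other cases, let $d=\sup_{x\ne0}V_{m+1}(x)/W(x)<\infty$, and suppose that $d>1$.

Take $x$ with $V_{m+1}(x)>W(x)$, let $u$ be the input provided, and put $v=V_m(x)/W(x)$. By (7), $1-\sigma<v\le a\le1-s$. Also,
$$V_m(F(x,u))-\tau_mV_m(x)\le\delta^{-1}(as-\delta\tau_mv)\,W(x).$$
Under (ii) the right side is nonpositive, so $p_m(x,u)=0$.

Under (iii) we use $\delta\tau_m\ge\sigma>1-v$ to obtain
$$as-\delta\tau_mv\le s(1-s)-v(1-v)=(1-s-v)(s-v).$$
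Here $1-s-v\ge0$ and $s-v\le1-2v\le2\sigma-1$. Hence $p_m(x,u)\le(1-s-v)W(x)$.

In both cases $V_m(x)+p_m(x,u)\le(1-s)W(x)$, so (4) gives
$$V_{m+1}(x)\le(1-s+sd)W(x).$$
Taking the supremum over such $x$ yields $d\le1-s+sd$. Since $s<1$, this contradicts $d>1$. ∎

Call $s\in[0,1)$ *safe at $m$* if one of (i)–(iii) holds with $a=1-s$. By (i), every $s\ge\delta\theta_m$ is safe at $m$.

For an attainable $(C,r)$, we will compare the value functions with
$$Z(x_0)=\inf_{(u_k)}\sup_{k\ge0}r^{-k}V_0(x_k),\qquad V_0\le Z\le CV_0 .$$
For $r'>r$ and $x\ne0$, the first input of a nearly minimizing sequence satisfies
$$Z(F(x,u))\le r'Z(x). \tag{9}$$

**Lemma 5.** *Let $(C,r)$ be attainable. If every $s\in[\delta r,1)$ is safe at every $m\ge0$, then for $n\ge1$,*
$$\theta_{n+1}\le r+(\delta^{-1}-r)(1-C^{-\kappa_n})\le r+(\delta^{-1}-r)\frac{\ln C}{\sqrt{\pi n}}. \tag{10}$$

*Proof.* Take $c=1/(1-\delta r)$. We show that $V_m\le D_{m,n}V_n$ for $m\ge n$. The case $m=n$ is trivial.

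For $n=0$, fix $r'\in(r,1)$. Apply Lemma 4 with $s=\delta r'$, $a=1-s$ and $W=a^{-m-1}Z$, using (9). By induction, $V_m\le(1-\delta r')^{-m}Z$. Letting $r'\downarrow r$ gives $V_m\le Cc^mV_0$.

For $m>n\ge1$, use induction on $m+n$. Let $a$ be the common ratio in (1), let $s=1-a\ge\delta r$, and let $W=D_{m,n}V_n$. The induction hypothesis gives $V_{m-1}\le aW$. At a state with $V_m(x)>W(x)$, it also gives
$$V_{n-1}(x)\ge V_m(x)/D_{m,n-1}>aV_n(x).$$
By (8), the input $u=\pi_n(x)$ then satisfies $\delta W(F(x,u))\le sW(x)$. Since $s$ is safe at $m-1$, Lemma 4 gives $V_m\le W$.

In particular, $V_{n+1}\le cC^{\kappa_n}V_n$. Lemma 3 and the inequality $1-e^{-y}\le y$ give (10). ∎

The choice $\lambda=\alpha$ may leave no initial gap between $\theta_n$ and the target. We next show that the iteration opens one.

**Lemma 6.** *Let $\tau_n\equiv\tau$, and let $(C,r)$ be attainable with $r<\tau$. There are $N$ and $\eta>0$, depending only on $\delta,\tau,C,r$, such that $\theta_N\le\tau-\eta$.*

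*Proof.* Put
$$G=\frac1{1-\delta\tau},\qquad r'=\frac{r+\tau}2,\qquad s=\delta r',\qquad a=\min\Big\{1-s,\frac{\tau}{Gr'}\Big\}>\frac1G .$$
Condition (ii) holds at every $m$, because $as\le\delta\tau/G\le\delta\tau(1-\delta\theta_m)$. Lemma 4 and (9) therefore give $V_m\le a^{-m}Z\le Ca^{-m}V_0$. Choose $N$ with $C(aG)^{-N}\le1/2$, so that $G^{-N}V_N\le V_0/2$.

Let $e_n=GV_{n-1}-V_n$, which is nonnegative by (7). Using the unpenalized input $\pi_n(x)$ in (4), followed by (7) and (8), gives
$$V_{n+1}\le V_n+G(V_n-V_{n-1})\qquad(n\ge1).$$
This says that $e_{n+1}\ge e_n$. Consequently,
$$G^{-N}V_N\le V_0-G^{-N}V_N=\sum_{n=1}^NG^{-n}e_n\le\frac{e_N}{G-1}.$$
Rearranging yields $V_{N-1}\ge\big(1-\delta\tau(1-G^{-N})\big)V_N$. By Lemma 3, $\theta_N\le\tau-\tau G^{-N}$. ∎

*Proof of Theorem 2.* Lemma 3 gives monotonicity, (6), and $\theta_n\ge r^*$. It remains to prove (5), which then implies convergence.

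For a fixed target $\tau\le r$, (5) is trivial. Otherwise, by Lemma 6 or by hypothesis, $\tau_m\ge\theta_m+\eta$ for all $m\ge N_0$. Here $N_0$ and $\eta$ depend only on the stated parameters. Put $\eta'=(1-\delta)\eta$.

Suppose that $\theta_N\le t\le1$ for some $N\ge N_0$, and let $r'=\max\{r,t-\eta'\}$. For $m\ge N$ and $s\in[\delta r',\delta\theta_m]$,
$$s(1-s)\le\delta\theta_m(1-\delta\theta_m+\delta\eta')\le\delta(\theta_m+\eta)(1-\delta\theta_m).$$
Thus (ii) holds, and every $s\in[\delta r',1)$ is safe at every $m\ge N$.

By (7), the pair $(C_N,r')$ with $C_N=C(1-\delta)^{-N}$ is attainable when $V_N$ replaces $V_0$. Starting Lemma 5 at $V_N$ gives
$$\theta_{N+n+1}\le r'+\frac{\ln C_N}{\delta\sqrt{\pi n}}\qquad\forall n\ge1. \tag{11}$$

Begin with $(N,t)=(N_0,1)$. While $r'>r$, take the least $n$ for which the last term in (11) is at most $\eta'/2$, and replace $(N,t)$ by $(N+n+1,\,t-\eta'/2)$. After at most $\lceil2/\eta'\rceil$ replacements, $r'=r$. The final $N$ depends only on the stated parameters. Now (11), together with $\theta_n<1$ for the earlier rounds, gives (5). ∎

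Our lower bounds use switched systems that we call *ladders*. Take a finite or infinite list of distinct unit vectors $z_{-1},z_0,z_1,\dots$ in $\mathbb R^2$, none a limit of the others. Let $\mathcal X$ be the union of their rays, and let $V_0=\|x\|^2$. For $\xi\ge0$, the two inputs act by
$$\text{stay: }\ \xi z_j\mapsto\sqrt{t_j}\,\xi z_j,\qquad\text{descend: }\ \xi z_j\mapsto\sqrt{b_j}\,\xi z_{j-1}.$$
If only one of $t_j,b_j$ is specified, both inputs perform that move. The factors will be bounded, so $F$ is continuous.

The next result shows that the exponent in (5) is sharp, even for the actual decay of trajectories.

**Theorem 3.** *Fix $\delta,r\in(0,1)$ and $C\in(1,1/r)$. There is $K'>0$ with the following property. For each $n\ge1$, there is a ladder with $\theta_0=Cr$, $r^*=r$ and $(C,r)$ attainable on which, with zero penalties, $\pi_n$ has a nonzero trajectory satisfying*
$$\|x_k\|^2=t^k\|x_0\|^2,\qquad t\ge r+K'/\sqrt n .$$

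*Proof.* Put $c=1/(1-\delta r)$, and let $Y$ have the negative binomial law
$$\mathbb P(Y=k)=c^{-n}\binom{n+k-1}{k}(\delta r)^k,\qquad k\ge0 .$$
Its variance is $n\delta rc^2$. By Chebyshev's inequality, a mode $J$ satisfies $\mathbb P(Y=J)\ge3/(16c\sqrt{n\delta r}+4)$. Hence
$$t:=r\big(1+(1-C^{-1})\mathbb P(Y=J)\big)$$
has the required size.

Use the rays $-1,\dots,J$. Specify only $t_{-1}=r$, $t_J=t$, $b_0=Cr$, and $b_j=r$ for $1\le j\le J$. Let $\pi_0$ descend whenever possible. Then $\theta_0=Cr$ and $(C,r)$ is attainable, while ray $-1$ forces $r^*=r$.

Along the descending trajectory from $z_j$, induction on the number of rounds gives
$$V_n(z_j)\le\sum_k\binom{n+k-1}{k}\delta^kV_0(x_k)=c^n\big(1+(C-1)\mathbb P(Y>j)\big)$$
for $0\le j\le J$. Equality holds for $j<J$, where there is no choice of move, and $V_n(z_{-1})=c^n$. Descending from ray $J$ therefore multiplies $V_n$ by at least
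$$r\,\frac{1+(C-1)\mathbb P(Y\ge J)}{1+(C-1)\mathbb P(Y>J)}>t .$$
Staying multiplies $V_n$ by $t$. By (4), $\pi_n$ stays on ray $J$ forever. ∎

### B. Tightened Formulation

Once a round has certified a better rate, it is natural to request that rate in the next round by setting $\tau_n=\theta_n$. This removes the gap used in Theorem 2, and the outcome now depends on the discount factor.

**Theorem 4.**

*(a) Suppose Assumptions 3 and 4 hold, with any targets $\tau_n\in[\theta_n,1)$. Assume either that $\delta\theta_0\le1/2$, or that the penalties are hinges with $\rho_n(2\delta\theta_n-1)\le\delta$ for all $n$. Then (10) holds for every attainable $(C,r)$, and $\theta_n\downarrow r^*$. In particular, this is true for all penalties when $\delta\le1/2$.*

*(b) Let $\delta>1/2$ and $1/(2\delta)<r<t<1$. There is a ladder satisfying Assumptions 3 and 4, with $r^*\le r$, on which the targets $\tau_n=\theta_n$ and the hard constraint stall the iteration: every $\pi_n$ has a nonzero trajectory with $\|x_k\|^2\ge t^k\|x_0\|^2$ for all $k$. The same holds for hinges with sufficiently large finite weights $\rho_n$, which may depend on $n$.*

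In the construction, the constraint keeps each ray on its slow input for one round longer than the ray below it. Every round therefore leaves some ray slow.

*Proof.* (a) We check that every $s$ is safe, so that Lemma 5 applies. For the hinges this is condition (iii). If $\delta\theta_0\le1/2$, put $\sigma=\delta\theta_m\le1/2$. Each $s\ge\sigma$ satisfies (i). Each $s<\sigma$ satisfies (ii), since $s(1-s)\le\sigma(1-\sigma)\le\delta\tau_m(1-\sigma)$.

(b) *Construction.* For an integer $N\ge3$, put
$$s=\delta r>\tfrac12,\qquad\chi=4s(1-s)<1,\qquad\sigma_j=\delta t+\chi^j/N^2,\qquad E_n^j=(2-2s)^n(2s)^j .$$
For $j\ge1$, let $\epsilon_j=\sigma_{j-1}-\sigma_j$ and $R_j=(1-\sigma_j)/(1-\sigma_{j-1})$. Choose $N$ so large that $\sigma_0<\delta$ and
$$E^j_{N+j-2}\le s\epsilon_j,\qquad\chi R_j^{N+j}\le1\qquad\forall j\ge1. \tag{12}$$
This is possible because $E^j_{N+j-2}=(2-2s)^{N-2}\chi^j$, $\epsilon_j=(1-\chi)\chi^{j-1}/N^2$, and
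$$(N+j)\ln R_j\le\frac{(N+j)\epsilon_j}{1-\delta}\le\frac{N+1}{(1-\delta)N^2}.$$

Take the infinite ladder with
$$t_{-1}=0,\qquad t_j=\sigma_j/\delta\ \ (j\ge0),\qquad b_0=t_0(1-\sigma_0)^{-N},\qquad b_j=r\ \ (j\ge1).$$
Always descending attains $(b_0/r,\,r)$, so $r^*\le r$. Let $\pi_0$ always stay, so that $\theta_0=t_0<1$. We prescribe $\tau_n=t_{[n-N]_+}$ and verify at the end that $\tau_n=\theta_n$.

*Recursion.* All value functions are quadratic along each ray. Staying for a while and then descending costs a convex combination of the costs of staying forever and descending at once. It suffices to compare those two choices.

Define $\varphi_n^j=1-V_{n-1}(z_j)/V_n(z_j)$. By (4), the optimal input on ray $j$ multiplies $V_n$ by $\varphi_n^j/\delta$. For a fixed $j\ge0$, write
$$\psi_n=\varphi_n^{j-1},\qquad\zeta_n=\frac{\delta b_jV_n(z_{j-1})}{V_n(z_j)},\qquad\Psi_n=\frac{\zeta_{n-1}}{1-\psi_n+\zeta_{n-1}}.$$
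In round $n$:

- staying is feasible when $\sigma_j\le\delta\tau_{n-1}$, and it gives $\varphi_n^j=\sigma_j$;
- descending is feasible when $\zeta_{n-1}\le\delta\tau_{n-1}$, and it gives $\varphi_n^j=\zeta_n=\Psi_n$.

The feasible choice with the smaller $\varphi_n^j$ is optimal. The definitions also give
$$\zeta_n=\zeta_{n-1}\frac{1-\varphi_n^j}{1-\psi_n},\qquad\Psi_n=(1-\Psi_n)\zeta_{n-1}+\Psi_n\psi_n. \tag{13}$$
In particular, $\Psi_n$ lies between $\zeta_{n-1}$ and $\psi_n$.

*Claim.* For each $j\ge0$, the sequence $\varphi_n^j$ is nondecreasing on $1\le n\le N+j$ and is at least $\max\{s,\sigma_j-E_n^j\}$ there. In round $N+j$, descending is infeasible and $\varphi^j_{N+j}=\sigma_j$. For $n>N+j$, we have $\varphi_n^j\le1/2$.

For $j=0$ we have $\psi_n=0$. Staying is forced in rounds $1,\dots,N$, during which $\zeta_n=\sigma_0(1-\sigma_0)^{n-N}$. Descending becomes feasible in round $N+1$ and gives $\sigma_0/(1+\sigma_0)<1/2$. By (13), it remains feasible and optimal afterwards.

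Now let $j\ge1$, assume the claim for $j-1$, and put $M=N+j-1$. We have $\zeta_0=s$, and staying is feasible through round $M+1$. Let $\nu$ be the first round with $\Psi_\nu\ge\sigma_j$, with $\nu=\infty$ if there is none.

*Rounds before $\nu$.* For $n<\nu$ and $n\le M$, induction on $n$ shows that descending is feasible and optimal, with $s\le\zeta_{n-1}\le\zeta_n=\Psi_n\le\psi_n$. Starting from $\sigma_j-\zeta_0\le1\le E_0^j$, (13) also gives inductively
$$\sigma_j-\zeta_n\le(1-\Psi_n)E_{n-1}^j+\Psi_n(E_n^{j-1}-\epsilon_j)\le E_n^j-s\epsilon_j .$$
The last step uses $\frac{1-\Psi_n}{2-2s}+\frac{\Psi_n}{2s}\le1$, which holds because $\Psi_n\ge s>1/2$. If $\nu>M-1$, then (12) would give $\Psi_{M-1}\ge\sigma_j$, a contradiction. Hence $\nu\le M-1$.

*Rounds $\nu$ to $M$.* Since $\zeta_{\nu-1}<\sigma_j\le\Psi_\nu$, we have $\psi_\nu\ge\sigma_j$. Staying is optimal in round $\nu$, and (13) gives $\zeta_\nu\ge\Psi_\nu\ge\sigma_j$. For $\nu<n\le M$, both $\zeta_{n-1}$ and $\psi_n$ are at least $\sigma_j$, so staying remains optimal. In all these rounds $\zeta_n/\zeta_{n-1}\in[1,R_j]$, and the ratio equals $R_j$ at $n=M$. Thus
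$$\sigma_jR_j\le\zeta_M\le\sigma_jR_j^M .$$

*Later rounds.* The function $y(1-y)$ is strictly decreasing on $[1/2,1]$. Therefore $\sigma_jR_j>\sigma_{j-1}=\delta\tau_M$, and descending is infeasible in round $M+1$. Since $\psi_{M+1}\le1/2$, (12) and (13) give
$$\zeta_{M+1}\le2\sigma_j(1-\sigma_j)R_j^M\le\tfrac12\chi R_j^M\le\tfrac12 .$$
From round $M+2$ on, $\zeta_{n-1}$, $\psi_n$ and hence $\Psi_n$ are at most $1/2$. Descending is then feasible and optimal, which completes the claim.

*Conclusion.* The claim gives $\delta\theta_n=\sup_j\varphi_n^j=\sigma_{[n-N]_+}$, so $\tau_n=\theta_n$. On ray $[n-N]_+$, the policy $\pi_n$ stays forever, with a factor larger than $t$.

That ray is the only one on which an infeasible input could lower the unpenalized cost in round $n$. The violation there is a positive multiple of $\|x\|^2$. A sufficiently large finite $\rho_{n-1}$ therefore yields the same value function and optimal inputs. ∎

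On this same ladder, keeping the original target $\tau_n\equiv\theta_0$ gives $\theta_n\downarrow r^*$ by Theorem 2. Requesting faster decay thus leads to a strictly slower limiting rate.

### C. Robustness

In training, the next cost would be built from an approximation of $V_n$. For the unpenalized iteration, the effect of relative errors grows at most like $\sqrt n$. See [17] for related bounds on inexact fixed point iterations.

**Corollary 1.** *Let $(C,r)$ be attainable; $V_0$ need not be a CLF. Let $V_{n+1}$ be the value function for the unpenalized stage cost $\tilde V_n$, where*
$$e^{-\varepsilon}V_n\le\tilde V_n\le e^{\varepsilon}V_n ,$$
*and suppose that each round admits an optimal policy. Then for $n\ge1$,*
$$\theta_{n+1}\le r+(\delta^{-1}-r)\Big(\frac{\ln C}{\sqrt{\pi n}}+4\varepsilon\sqrt n\Big).$$

*Proof.* Take $c=1/(1-\delta r)$. Following a trajectory supplied by attainability gives, for $m\ge1$,
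$$e^{-m\varepsilon}V_0(x_0)\le V_m(x_0)\le e^{m\varepsilon}\sum_k\binom{m+k-1}{k}\delta^kV_0(x_k)\le e^{m\varepsilon}Cc^mV_0(x_0).$$
Define $w_{n,n}=0$, $w_{m,0}=m$, and $w_{m,n}=1+\frac12(w_{m-1,n}+w_{m,n-1})$ for $m>n\ge1$. Put $\tilde D_{m,n}=e^{\varepsilon w_{m,n}}D_{m,n}$. We claim that $V_m\le\tilde D_{m,n}V_n$. This is trivial for $m=n$ and was just shown for $n=0$.

For the inductive step, let $W=\tilde D_{m,n}V_n$ and
$$a=e^{\varepsilon}\tilde D_{m-1,n}/\tilde D_{m,n}=e^{-\varepsilon}\tilde D_{m,n}/\tilde D_{m,n-1}.$$
Then $\tilde V_{m-1}\le aW$. If $V_m(x)>W(x)$, then $\tilde V_{n-1}(x)>aV_n(x)$. The Bellman equation for round $n$ gives $a<1$ and $\delta W(F(x,\pi_n(x)))\le(1-a)W(x)$. As in Lemma 4, $d=\sup V_m/W>1$ would imply $d\le a+(1-a)d$, which is impossible. This proves the claim.

To bound $w_{n+1,n}$, start at $(n+1,n)$ and repeatedly decrease a uniformly chosen coordinate by one. Stop at the first time $T$ at which the coordinates agree or the second is zero. Then $T\le2n-1$. The difference of the coordinates is a simple random walk from $1$, so optional stopping gives $w_{n+1,n}=1+\mathbb E T$.

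By the reflection principle, such a walk avoids $0$ for $k$ steps with probability $\kappa_{\lceil k/2\rceil}$. Hence
$$w_{n+1,n}\le2\sum_{i=0}^{n-1}\kappa_i=4n\kappa_n\le4\sqrt n-1 .$$
It follows that $V_{n+1}\le G\tilde V_n$ with $G=cC^{\kappa_n}e^{4\varepsilon\sqrt n}$. As in Lemma 3, $1-\delta\theta_{n+1}\ge1/G$, and the result follows. ∎

With $\varepsilon=0$, one may start from $V_0=\|x\|^2$ and use any fixed discount factor. The policy $\pi_{n+1}$ is exponentially stabilizing as soon as
$$n>\frac1\pi\Big(\frac{(\delta^{-1}-r)\ln C}{1-r}\Big)^2 .$$

### D. Double Integrator

The unpenalized iteration can be solved explicitly for the discrete time double integrator with unconstrained input. After a change of coordinates and input, the dynamics are $(y_1,y_2)\mapsto(y_2,u)$. The origin is reachable in two steps, so $r^*=0$.

Let $V_0=y^TPy$ with $P$ positive definite. By (4) and homogeneity, each round adds a multiple of $y_2^2$. Thus
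$$V_n=P_{11}y_1^2+2P_{12}y_1y_2+Q_ny_2^2,\qquad Q_n=Q_{n-1}+\delta\big(P_{11}-P_{12}^2/Q_n\big),$$
with $Q_0=P_{22}$ and $\pi_n(y)=-P_{12}y_2/Q_n$. The increments of $Q_n$ are bounded below by a positive constant, and so they converge to $\delta P_{11}$. Therefore, for $n\ge1$,
$$\theta_n=\frac{P_{11}-P_{12}^2/Q_n}{Q_n-P_{12}^2/P_{11}}=\frac{P_{11}}{Q_n}\sim\frac1{\delta n}.$$
The policies converge to the deadbeat controller for every $P$ and every $\delta$.

## V. Conclusion and Future Work

We studied CLF-RL when each value function becomes the next CLF. In discrete time, with exact optimal policies and a fixed requested rate, the iteration approaches the optimal decay rate for every discount factor and decrease penalty. Its worst-case excess over an attainable factor is of order $n^{-1/2}$. Tightening the requested rate preserves convergence for all systems and penalties exactly when $\delta\le1/2$.

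Several questions remain open. The stalling example has a state space with empty interior and uses hard constraints or round-dependent weights. We do not know whether one fixed finite weight can cause stalling. The continuous time and robustness results omit the penalty, and none of the results covers input regularization or the stochastic policies used in training. Finally, the overshoot bound grows geometrically with the number of rounds, so an application would need a stopping rule that balances transients against the improved rate.
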